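# Maximum Entropy Aggregations on Arbitrary Connected Graphs, to Within a Quarter of a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf p$ be a probability distribution with positive rational entries on the vertices of a connected graph. A *connected $m$-aggregation* of $\mathbf p$ is the distribution induced by a partition of the vertices into $m$ connected classes. On a path these are the contiguous aggregations of Cicalese and Vaccaro. We give a deterministic polynomial time algorithm that, for every connected graph and every $m$, finds a connected $m$-aggregation whose entropy is within $1/4$ bit of the maximum. Some constant loss is unavoidable unless P = NP. We also prove an approximation theorem for the majorization order. It yields a loss of at most $1+\varepsilon$ bits for the Rényi entropy of any fixed positive rational order and, for fixed $\varepsilon$, a factor $2+\varepsilon$ for every symmetric norm. The aggregation returned depends on the criterion, and this is necessary even on trees.

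## I. Introduction

When data are summarized by merging symbols, usually only neighbouring symbols may be merged. The symbols may be bins of a histogram, pixels of an image, districts of a map or nodes of a network. We describe this constraint by a connected graph $G$ whose vertex set $V$ is the alphabet, with $|V|=n$. Let $X$ be a random variable with $P\{X=v\}=p_v>0$. A partition $\Pi=(\Pi_1,\dots,\Pi_m)$ of $V$ is *connected* if each class induces a connected subgraph. Let $f_\Pi(v)$ be the index of the class of $v$. The most informative summary with $m$ values attains

$$\max_\Pi I(X;f_\Pi(X))=\max_\Pi H(f_\Pi(X)),\tag{1}$$

where $\Pi$ ranges over the connected partitions with $m$ classes.

Two graphs have been studied. For the path, Cicalese and Vaccaro [1] gave an exact dynamic program and two greedy algorithms, which lose at most about $1.06$ and $0.92$ bits. For the complete graph, the problem is strongly NP-hard and can be solved within $0.0861$ bits [2].

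These approximation bounds compare the output with a reference vector that depends only on $\mathbf p$ and $m$. No such vector works for all graphs. For uniform $\mathbf p$, fixed $m$ and $n\to\infty$, the value (1) tends to $\log m$ on a path and to $0$ on a star. An algorithm must therefore find the bottlenecks of the graph and decide how many classes to spend on each.

We prove the following for all connected graphs and positive rational $\mathbf p$, with $m$ part of the input.

- Problem (1) can be solved within $1/4$ bit in polynomial time (Theorem 1). Unless P = NP, the loss cannot be made arbitrarily small (Theorem 3).
- If some connected $m$-aggregation is majorized by a given distribution, we find one that is majorized by it up to a change of scale by $2+\varepsilon$. The same method approximates the Rényi entropy of any fixed positive rational order within $1+\varepsilon$ bits and, for fixed $\varepsilon$, any symmetric norm within a factor $2+\varepsilon$ (Theorem 2).

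We do not claim that these constants are optimal, and we have not optimized the running times.

Section II reviews earlier work. Section III constructs a sequence of decompositions of the graph that does not depend on $m$. Section IV applies it to Shannon entropy and Section V to majorization. Section VI contains the negative results.

## II. Related work

On a path, (1) is a shortest path problem with a prescribed number of links and Monge weights, for which an $O(n\log n)$ algorithm is now known [3]. Bruno and Vaccaro [4] study a constrained variant of the path problem. Cole and Karloff [5] maximize entropy under certain contraction rules on rooted trees. These methods rely on the linear order or on the tree. We know of no earlier constant additive guarantee for (1) on general graphs.

The closest work on general graphs concerns *balanced connected partition*, where one minimizes the largest class weight or maximizes the smallest. Casel, Friedrich, Issac, Niklanovits and Zeif [6] obtained a factor $3$ for both objectives through their *balanced crown decomposition*. The first objective is one of the norms covered by Theorem 2. Both objectives are governed by a single weight threshold, whereas entropy depends on classes of all sizes. Proposition 1 shows that a good solution of the min-max problem can lose arbitrarily many bits in (1).

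At one fixed scale, our decomposition is a variant of the one in [6]. Lemma 3 refines their "divide or cut" step, and our pruning step is essentially their fractional balanced expansion. The new element is the way decompositions at different scales are linked. It guarantees that one of them accounts for the large classes of an optimal partition, for its small classes, and for their number, all at once.

We use several other known tools: rounding methods from scheduling [7], [8], distance labels as in maximum flow algorithms [9], and the enumeration of rounded sorted vectors [10]. Approximate majorization by halving every probability was used for minimum entropy couplings in [11]. Our hardness proof adapts the scheduling reductions of [8], [12].

## III. A sequence of decompositions

We write $p(A)=\sum_{v\in A}p_v$ for the *weight* of $A\subseteq V$. We use $\log$ for base $2$ and $\ln$ for base $e$.

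**Definition 1.** A vector $\mathbf q=(q_1,\dots,q_m)$ is a *connected $m$-aggregation* of $\mathbf p$ if there is a connected partition $(\Pi_1,\dots,\Pi_m)$ into nonempty classes with $q_i=p(\Pi_i)$ for all $i$.

**Problem Definition.** Given a connected graph $G$, a positive rational distribution $\mathbf p$ on its vertices and an integer $1\le m<n$, find a connected $m$-aggregation of maximum entropy, together with its partition.

Throughout, $\gamma=1+\eta$, where $1/\eta$ is a positive integer. In this section, "polynomial" means polynomial in $1/\eta$ and in the binary length of the input.

### A. Assignments

Let $S\subseteq V$ be a set of vertices, called *heads*. Let $\mathcal C$ be a family of disjoint connected subsets of $V\setminus S$, called *pieces*, each adjacent to some head.

An *assignment* $z=(x,y)$ consists of shares $x_{hC}\ge0$, defined when $h$ is adjacent to $C$, and numbers $y_C\ge0$, such that $\sum_h x_{hC}+y_C=1$ for every piece. We put $|y|=\sum_C y_C$. The *load* of a head is

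$$L_h=p_h+\sum_C x_{hC}\,p(C).$$

In an integral assignment, each head forms a connected class with the pieces it receives. A piece with $y_C=1$ is *released* and forms a class by itself.

Write $h\to h'$ if some piece with $x_{hC}>0$ is adjacent to $h'$. If $h$ reaches $h'$ along such arcs, a small amount of load can be *shifted* from $h$ to $h'$ without changing $y$ or any other load. Every head is considered to reach itself.

The first lemma is the rounding method of Shmoys and Tardos [7].

**Lemma 1.** *Suppose that all pieces weigh at most $T$ and that $|y|$ is an integer. In polynomial time, $z$ can be written as a convex combination of integral assignments that each release exactly $|y|$ pieces, in such a way that the loads taken by any one head lie in an interval of length $T$. In particular, all loads taken by $h$ exceed $L_h-T$.*

*Proof.* For each head $h$, list the pieces by non-increasing weight. Pour the shares $x_{hC}$ in this order into slots of capacity $1$, filling each slot before opening the next. Pour the numbers $y_C$ into $|y|$ further slots.

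This is a fractional matching covering all pieces and all full slots. The bipartite matching polytope is integral, so we can decompose it in polynomial time into matchings that cover all pieces and all full slots.

The weight placed in the $j$th slot of $h$ lies in an interval $[l_j,u_j]$, where $u_1\le T$ and $u_{j+1}\le l_j$. For the last slot, which may stay empty, we take $l_j=0$. The lengths of these intervals add up to at most $T$. The last claim holds because $L_h$ is the mean of the loads. ∎

**Lemma 2.** *Suppose that some assignment has all loads at least $\theta$. Then for every assignment $z$ there is an assignment $z'$ with $y'\le y$ and $\theta\le L'_h\le\max\{\theta,L_h\}$ for all $h$.*

*Proof.* Maximize $\sum_h\min\{L'_h,\theta\}$ subject to $y'\le y$ and $L'_h\le\max\{\theta,L_h\}$. Suppose that $L'_h<\theta$ for some $h$, and let $A$ be the set of heads that reach $h$.

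No head of $A$ has load above $\theta$, and no piece adjacent to $A$ has $y'_C>0$, since otherwise we could raise the objective. Every head with a share of a piece adjacent to $A$ belongs to $A$. So $A$ receives all its adjacent pieces in full. By hypothesis its total load is then at least $\theta|A|$, a contradiction. ∎

**Definition 2.** Let $0<T<1$. A *decomposition at scale $T$* is a triple $D=(S,\mathcal C,\mathcal B)$ of heads, pieces and further connected sets called *clusters*. The pieces and clusters partition $V\setminus S$, and the following hold.

- **(D1)** Every piece is a component of $G-S$ and weighs at most $T$.
- **(D2)** Some assignment with $y=0$ is *saturated*, that is, has all loads at least $2T$.
- **(D3)** Every cluster weighs more than $T/\gamma$.
- **(D4)** Every cluster is *single* or *double*. A single cluster weighs at most $2T$. A double cluster weighs more than $2T$ and comes with a partition into two connected sets, of weights at most $2T$ and at most $T$.

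We call $D$ *complete* if all clusters weigh more than $T$. We put $k(D)=|S|+|\mathcal B|$.

### B. One scale

Fix $T$. A set is *light* if it weighs at most $T$, and *heavy* otherwise.

Let $P$ be connected with $p(P)>2T$. A vertex $h\in P$ is a *center* of $P$ if all components of $G[P]-h$ are light. Equivalently, $h$ belongs to every heavy connected subset of $P$. In this case $P$ is a *star* and these components are its *branches*. If $P$ has no center, it is *centerless*.

A star has only one center, because deleting any branch leaves a heavy connected set. Also, a center of a connected superset of $P$ lies in $P$ and is a center of $P$.

**Lemma 3.** *A centerless set $P$ can be partitioned in polynomial time into two connected sets that are either both heavy, or of weights at most $2T$ and at most $T$.*

*Proof.* We maintain a heavy connected set $K\subseteq P$ such that $A=P\setminus K$ is light, and connected or empty. Initially $K=P$. Choose $v\in K$ adjacent to $A$, or arbitrarily if $A$ is empty.

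If $G[K]-v$ has a heavy component, make it the new $K$. The new $A$ is connected. We stop if it is heavy, and repeat otherwise.

Suppose instead that all components of $G[K]-v$ are light. Since $v$ is not a center, $G[P]-v$ has a heavy component. It must consist of $A$ and the components of $G[K]-v$ adjacent to $A$. Move these components to $A$ one at a time until $A$ is heavy. Then $p(A)\le2T$, and both $A$ and $K$ are connected. The claim holds whether $K$ is heavy or light. ∎

Now suppose that we have a triple satisfying (D1)–(D3), and consider the clusters that are stars. A star $P$ is *overloaded* if $p(P\setminus Q)>2T$ for every branch $Q$. A branch is *open* if it has a neighbour outside itself that lies in a cluster and is not a center. Such a neighbour necessarily lies in another cluster. The other branches are *closed*.

Form a digraph with an arc from each center to each of its branches, and from each closed branch to each adjacent center. Let $d(\cdot)$ be the distance in this digraph to the set of open branches.

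**Algorithm 1: Stabilize**

1. If Lemma 3 splits some centerless cluster into two heavy sets, replace the cluster by them and restart.
2. If some overloaded star has a center $h$ with $d(h)<\infty$, take a branch $Q$ of it with $d(Q)=d(h)-1$. Move $Q$ as follows, and restart.
   - If $Q$ is open, move it to the cluster of a neighbour that makes it open.
   - Otherwise move it to the star of an adjacent center $h'$ with $d(h')=d(Q)-1$.
3. Remove from $\mathcal B$ every star whose center has $d=\infty$. Add its center to $S$ and its branches to $\mathcal C$.

**Lemma 4.** *Stabilize runs in polynomial time and returns a decomposition at scale $T$. It removes no head or piece, does not decrease $|S|+|\mathcal B|$, and does not increase the number of light clusters.*

*Proof.* We first bound the number of steps. Step 1 applies at most $n$ times. In Step 2 the donor remains a star with the same center. Hence, between two applications of Step 1, the type of a cluster can only advance in the order "weight at most $2T$", "star", "centerless", and a star keeps its center. This allows at most $2n$ changes of type.

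Consider a period with no split and no change of type. Moving an open branch decreases the number of branches, since it either enters a cluster that is not a star or fuses with another branch. Moving a closed branch preserves the centers, the branches and their openness. So the period has at most $n$ moves of open branches.

Moving a closed branch replaces the arc $h\to Q$ by $h'\to Q$, where $d(h')<d(Q)$. Thus no distance decreases. Finite distances are less than $n$, so $d$ changes at most $n^2$ times in a run of such moves. While $d$ is unchanged there are at most $n^2$ moves, because each gives a branch to a center of smaller distance. The total number of steps is therefore polynomial.

In Step 3, the branches of a center with $d=\infty$ are closed. They are adjacent only to old heads and to centers with $d=\infty$. So (D1) is preserved. Each new head gets load above $2T$ from its own branches, so (D2) is preserved.

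The remaining stars are not overloaded, so they are double clusters. The centerless clusters are double by Lemma 3. This gives (D4). Finally, a cluster that is created by a split or loses a branch is heavy afterwards. This gives (D3) and the claim on light clusters. The other claims are immediate. ∎

### C. All scales

Let $T_i=\frac23\gamma^{i-N}$, where $N$ is the least integer with $2T_0<\min_v p_v$. We visit these scales in increasing order.

To pass from a complete decomposition at scale $T/\gamma$ to scale $T$, we *prune* it. By linear programming, find an assignment with $y=0$ minimizing $\sum_h(L_h-2T)^+$. Let $S_0$ be the set of heads reachable from a head of load above $2T$. Let $\mathcal C_0$ be the set of pieces with a positive share on $S_0$. Then:

- all loads in $S_0$ are at least $2T$, since otherwise a shift would decrease the objective;
- all neighbours of the pieces in $\mathcal C_0$ lie in $S_0$;
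- the other pieces are assigned entirely to $S\setminus S_0$, with loads at most $2T$.

We retain $S_0$ and $\mathcal C_0$, which satisfy (D1) and (D2) at scale $T$.

No piece of $\mathcal C_0$ is adjacent to $S\setminus S_0$, and every other piece is. So the old condition (D2) gives an assignment of $\mathcal C\setminus\mathcal C_0$ to $S\setminus S_0$ with $y=0$ and loads at least $2T/\gamma$. Lemma 1 turns it into one connected set of weight above $T/\gamma$ for each head of $S\setminus S_0$. We add these sets to $\mathcal B$.

The result satisfies (D1)–(D3) at scale $T$, and $|S|+|\mathcal B|$ is unchanged.

**Algorithm 2: Sweep**

1. Record $(V,\emptyset,\emptyset)$ at scale $T_0$.
2. For $T=T_1,\dots,T_N$:
   - Prune, run Stabilize, and record the result.
   - While there is a light cluster $P$: merge $P$ with an adjacent cluster if there is one, and otherwise move $P$ to $\mathcal C$; then run Stabilize and record the result.

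**Lemma 5.** *Sweep produces a list of decompositions in polynomial time. The last decomposition of each scale is complete. The first entry has $k=n$, and the last entry is $(\emptyset,\emptyset,\{V\})$. From one entry to the next, $k$ decreases by at most one.*

*Proof.* A light cluster adjacent to no other cluster is a component of $G-S$. It is adjacent to a head because $G$ is connected and $T<1$. So both operations of the inner loop preserve (D1)–(D3). Each lowers $k$ by one and lowers the number of light clusters.

By Lemma 4, each scale therefore contributes at most $n+1$ entries. The number $N$ is polynomial. At scale $2/3$, (D2) forces $S=\emptyset$, and completeness forces a single cluster. ∎

For the analysis, fix any connected partition $\Pi^*$ with $m$ classes and aggregation $\mathbf q^*$. A piece is *occupied* if it contains a whole class of $\Pi^*$. An assignment is *$\theta$-dominated* if

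$$\sum_h(L_h-t)^+\le\sum_i(q_i^*-t)^+\qquad\text{for all }t\ge\theta.\tag{2}$$

This is a convex condition on $z$.

**Lemma 6.**

*(a) Every decomposition at scale $T$ has a saturated, $2T$-dominated assignment in which $y$ is supported on occupied pieces.*

*(b) Let $D$ precede $D'$ in the list, with scales $T$ and $T'$. Suppose that either $T'=T$, or $D$ is the last entry of its scale and $T'=\gamma T$. For every $2T'$-dominated assignment $z'$ of $D'$, there is a saturated, $2\gamma T$-dominated assignment $z$ of $D$ such that each piece with $y_C>0$ is a piece of $D'$ and has $y_C\le y'_C$.*

*Proof.* (a) Partition each class of $\Pi^*$ that meets $S$ into connected sets $W_h$, each containing exactly one head $h$. Release the occupied pieces.

If $C$ is not occupied, every class meeting $C$ also leaves it, and so meets $S$ by (D1). Hence the sets $W_h$ cover $C$. If $W_h$ meets $C$, then $h$ is adjacent to $C$, because a path inside $W_h$ can leave $C$ only through $h$. So we may put $x_{hC}=p(C\cap W_h)/p(C)$.

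Then $L_h\le p(W_h)$. Since $w\mapsto(w-t)^+$ is superadditive, (2) holds for all $t\ge0$. Now apply Lemma 2 with $\theta=2T$.

(b) Copy $z'$ on the pieces of $D$ that were retained; if $T'=T$, these are all the pieces. The retained heads get loads at most $L'_h$. Assign the other pieces to the pruned heads with loads at most $2T'$, as in the pruning step. This assignment is $2T'$-dominated. Apply Lemma 2 with $\theta=2T$, and note that $2T\le2T'\le2\gamma T$. ∎

## IV. An algorithm for Shannon entropy

An integral assignment of $D$, together with the clusters of $D$, is a connected partition with $k(D)+|y|$ classes. We first show that some entry of the list has the right count.

Call an assignment at scale $T$ *good* if it is saturated and $2\gamma T$-dominated, and $y$ is supported on occupied pieces. The good assignments of a decomposition form a convex set.

**Lemma 7.** *Some decomposition $D$ in the list has a good assignment with $m-1<k(D)+|y|\le m$.*

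*Proof.* Let $D'$ be the first entry having a good assignment with $k(D')+|y|\le m$. By Lemma 5, the last entry has one and the first does not. Let $D$ be the predecessor of $D'$.

Take $z'$ for $D'$ from Lemma 6(a), and then $z$ for $D$ from Lemma 6(b). Both are good. Therefore

$$m<k(D)+|y|\le k(D')+1+|y'|.$$

So $D'$ has a good assignment with count at most $m$, and one with count above $m-1$. A suitable convex combination proves the claim. ∎

For the rest of this section let $\gamma=1.01$. At scale $T$, put

$$\lambda=1.6\,T,\qquad g(w)=w\ln\frac w\lambda-w+\lambda .$$

The function $g$ is convex and nonnegative, and $g(\lambda)=0$. For distributions with $m$ entries,

$$\sum_i g(q_i)-\sum_i g(q_i^*)=\bigl(H(\mathbf q^*)-H(\mathbf q)\bigr)\ln2.\tag{3}$$

Both $g(w)$ and $g(w)/w$ decrease up to $\lambda$ and increase afterwards. Evaluating them at the endpoints gives

$$g(w)\le0.162\,w\ \text{ on }[T/\gamma,\,3T],\qquad g(w)\le0.13\,T\ \text{ on }[T,\,2\gamma T].\tag{4}$$

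**Lemma 8.** *Let $Z\ge0$ be a random variable with mean $L\ge T$ and with values in an interval of length $T$. Then $\mathbb E\,g(Z)\le g(L)+0.18\,T$.*

*Proof.* Let $\psi(u)=(1+u)\ln(1+u)-u$, so that $\mathbb E\,g(Z)-g(L)=L\,\mathbb E\,\psi(Z/L-1)$. For $u\ge0$ we have $\psi(u)\le u^2/2$. For $0\le u\le1$ we have

$$\psi(-u)=\sum_{j\ge2}\frac{u^j}{j(j-1)}\le\frac{u^2}2+\frac{u^3}2.$$

Since $L\ge T$, it follows that

$$\mathbb E\,g(Z)-g(L)\le\mathbb E\left[\frac{(Z-L)^2}{2T}+\frac{((L-Z)^+)^3}{2T^2}\right].$$

Write the interval as $[L-\beta T,\,L+(1-\beta)T]$, with $0\le\beta\le1$. The bracket is convex in $Z$, so its mean is largest when $Z$ is supported on the two endpoints. It is then

$$\frac T2\bigl(\beta(1-\beta)+\beta^3(1-\beta)\bigr)\le\Bigl(\frac18+\frac{27}{512}\Bigr)T<0.18\,T.\qquad∎$$

**Algorithm 3: Connected-Aggregation**

1. Run Sweep.
2. For each recorded $D$, minimize $\sum_h g(L_h)+\sum_C y_C\,g(p(C))$ over the assignments with all $L_h\ge T$ and $|y|=m-k(D)$. Skip $D$ if there are none.
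3. Decompose each solution by Lemma 1. Among all the resulting partitions, return one of largest entropy.

Every candidate has exactly $m$ connected classes. Step 2 minimizes a convex function over a rational polytope. We carry out this minimization and the comparison in Step 3 with a total additive error of at most $0.01$ nats, which takes polynomial time.

**Theorem 1.** *For every connected graph, every positive rational distribution $\mathbf p$ on its vertices and every $1\le m<n$, Connected-Aggregation runs in polynomial time. It returns a connected $m$-aggregation $\mathbf q$ such that*

$$H(\mathbf q)\ge H(\mathbf q^*)-\tfrac14$$

*for every connected $m$-aggregation $\mathbf q^*$.*

*Proof.* Take $D$ and $z$ from Lemma 7. Since $|y|>m-k(D)-1$, the support of $y$ has at least $m-k(D)$ pieces. Raise $y$ on its support, reducing the shares accordingly, until $|y|=m-k(D)$. Call the result $\hat z$.

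The total increase of $y$ is less than $1$, and pieces weigh at most $T$. Hence $T\le\hat L_h\le L_h$, and $\hat z$ is feasible in Step 2. By Lemmas 1 and 8, and apart from the numerical error, the mean of $\sum_i g(q_i)$ over the candidates obtained from $D$ is at most

$$\sum_{P\in\mathcal B}g(p(P))+\sum_h\bigl(g(\hat L_h)+0.18\,T\bigr)+\sum_C\hat y_C\,g(p(C)).\tag{5}$$

We bound the three sums in turn.

Clusters have weights in $[T/\gamma,3T]$. By (4), the first sum is at most $0.162\sum_P p(P)$.

Let $\theta=2\gamma T$. Define $g_+(w)=g(w)-g(\theta)$ for $w\ge\theta$, and $g_+(w)=0$ otherwise. Then

$$g_+(w)=g'(\theta)(w-\theta)^++\int_\theta^\infty g''(t)(w-t)^+\,dt,$$

where $g'(\theta)>0$. So (2) gives $\sum_h g_+(L_h)\le\sum_i g_+(q_i^*)$. By (4) and $L_h\ge2T$,

$$g(\hat L_h)+0.18\,T\le0.31\,T+g_+(L_h)\le0.162\,L_h+g_+(L_h).$$

Hence the second sum is at most $0.162\sum_hL_h+\sum_{i:\,q_i^*>\theta}g(q_i^*)$.

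Each piece with $\hat y_C>0$ contains a class of $\Pi^*$, of weight $q_i^*\le p(C)\le T$. Distinct pieces contain distinct classes, and $g$ decreases on $(0,T]$. So the third sum is at most $\sum_{i:\,q_i^*\le T}g(q_i^*)$.

Since $\sum_Pp(P)+\sum_hL_h\le1$ and $g\ge0$, the quantity (5) is at most $0.162+\sum_i g(q_i^*)$. By (3), the loss is at most $(0.162+0.01)/\ln2<1/4$ bit. ∎

## V. Approximation in the majorization order

For a nonnegative vector $\mathbf a$ and $t>0$, put

$$\Phi_{\mathbf a}(t)=\sum_i\min\{a_i,t\},\qquad E_{\mathbf a}(t)=\sum_i(a_i-t)^+.$$

For a distribution these add up to $1$. A distribution $\mathbf a$ is majorized by a distribution $\mathbf b$, written $\mathbf a\preceq\mathbf b$, if and only if $\Phi_{\mathbf a}(t)\ge\Phi_{\mathbf b}(t)$ for all $t$ [13].

**Definition 3.** For distributions $\mathbf a,\mathbf b$ and $\kappa\ge1$, we write $\mathbf a\preceq_\kappa\mathbf b$ if $\Phi_{\mathbf a}(\kappa t)\ge\Phi_{\mathbf b}(t)$ for all $t>0$.

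Thus $\mathbf a\preceq_2\mathbf b$ says that $\mathbf a$ is majorized by $\mathbf b$ once every entry of $\mathbf a$ is split into two equal halves.

In this section $\gamma$ is again a parameter, and we use only the last decomposition of each scale. For such a decomposition, let $b$ be the number of single clusters plus twice the number of double clusters. For a saturated assignment $z$, define

$$F=2T|S|+\sum_{P\in\mathcal B}p(P),\qquad \nu(z)=2|S|+b+|y|,$$

$$\varphi_z(s)=\begin{cases}\dfrac{sF}{2T}+\sum_Cy_C\min\{p(C),s/2\}&\text{if }s\le2T,\\[2mm] 1-\sum_h(L_h-s)^+&\text{if }s\ge2T.\end{cases}$$

At $s=2T$ both expressions equal $F+\sum_Cy_C\,p(C)$. The function $\varphi_z(s)$ is nondecreasing in $s$, and it is concave and piecewise linear in $z$.

**Lemma 9.** *Given a saturated $z$ with $\nu(z)\le m$, one can find in polynomial time a connected $m$-aggregation $\mathbf q$ with $\Phi_{\mathbf q}(s)\ge\varphi_z(s)$ for all $s>0$.*

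*Proof.* Order the pieces $C_1,C_2,\dots$ by non-increasing weight. Consider the assignments $z'$ with $L'_h\le L_h$ and $|y'|=|y|$, in which each prefix sum of $y'$ is at least that of $y$. By linear programming, choose one that maximizes the total of these prefix sums. Then cancel cycles in the flow $x'_{hC}\,p(C)$, so that its support becomes a forest while $y'$ and the loads stay unchanged.

Consider a tree of this forest containing $\ell\ge1$ heads. It has at most $\ell-1$ pieces of degree two or more.

It also has at most one piece with $y'_C>0$. Suppose that it had two, $C_i$ and $C_j$ with $i<j$. Lower $y'_{C_j}$ by a small $\delta$, and route the weight $\delta p(C_j)$ along the tree path to the head next to $C_i$. Raise $y'_{C_i}$ by $\delta$ at the expense of that head's share. No load increases, because $p(C_i)\ge p(C_j)$. The prefix sums improve, a contradiction.

Let $R$ be the set of pieces not assigned wholly to one head. We have shown that at most $|S|$ of them lie in trees containing a head. The others have $y'_C=1$. So $|R|\le|S|+|y|$.

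Release the pieces of $R$, leave the other pieces with their heads, and split each double cluster in two. This gives $|S|+|R|+b\le m$ connected classes. Further splitting only increases $\Phi$, so it suffices to prove the bound for this partition, with aggregation $\mathbf q$.

The class of a head $h$ weighs at most $L_h$, and every other class weighs at most $2T$. This proves the bound for $s\ge2T$.

For $s<2T$, put $\rho=s/(2T)$ and $\chi(w)=\min\{(1-\rho)w,\,s/2\}$. A class of weight $w$ contributes $\min\{w,s\}-\rho\min\{w,2T\}\ge0$ to $\Phi_{\mathbf q}(s)-\rho\,\Phi_{\mathbf q}(2T)$. If $w\le T$, the contribution is at least $\chi(w)$. Now $R$ contains the support of $y'$, and $\chi$ is nondecreasing. Hence the prefix inequalities give

$$\Phi_{\mathbf q}(s)-\rho\,\Phi_{\mathbf q}(2T)\ge\sum_Cy'_C\,\chi(p(C))\ge\sum_Cy_C\,\chi(p(C)).$$

The bound follows from $\Phi_{\mathbf q}(2T)\ge F+\sum_Cy_C\,p(C)$ and $\chi(w)+\rho w\ge\min\{w,s/2\}$. ∎

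**Lemma 10.** *For every connected $m$-aggregation $\mathbf q^*$, the last decomposition of some scale has a saturated assignment $z$ with $\nu(z)\le m$ and*

$$\varphi_z(2\gamma^2t)\ge\Phi_{\mathbf q^*}(t)\qquad\text{for all }t>0.$$

*Proof.* Call an assignment at scale $T$ *admissible* if it is saturated and $2\gamma T$-dominated, and each piece with $y_C>0$ is occupied or weighs more than $T/\gamma$. These assignments form a convex set.

Let $T$ be the least scale whose last decomposition $D'$ has an admissible assignment with $\nu\le m$. The top scale has $\nu=1$ and the bottom scale has $\nu=2n$. So $T$ exists, and $\tau=T/\gamma$ is also a scale. Let $D$ be the last decomposition at scale $\tau$. Write $F'$ for the value of $F$ in $D'$. For assignments of $D'$, define the affine function

$$c(z)=\frac1\tau\Bigl(F'+\sum_Cy_C\max\{p(C),\tau\}\Bigr).$$

Single clusters weigh more than $\tau$ and double clusters more than $2\tau$, so $\nu\le c$.

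*Step 1: some admissible assignment $z'$ of $D'$ has $c(z')>m$.*

Among the admissible assignments whose loads are at most those given by Lemma 6(a), let $z'$ minimize the total load. It is $2T$-dominated. Let $z$ be the assignment of $D$ obtained from $z'$ by Lemma 6(b). A piece with $y_C>0$ has $y'_C>0$ and weighs at most $\tau$, so it is occupied. Thus $z$ is admissible, and the choice of $T$ gives $\nu(z)>m$. It remains to show that $\nu(z)\le c(z')$.

Let $Y$ be the set of heads of $D'$ reachable, under $z'$, from a head of load above $2T$. Call a piece of $D'$ *free* if it has a positive share on $Y$. All neighbours of a free piece lie in $Y$. A free piece also weighs at most $\tau$. Otherwise we could shift load from a head above $2T$ to a head sharing the piece, and release the same weight of the piece, which would decrease the total load.

Give each vertex a price: $\pi_v=2\tau$ on $Y$, $\pi_v=0$ on the free pieces, and $\pi_v=p_v$ elsewhere. Write $\pi(A)$ for the total price of $A$. The free pieces are components of $G-Y$, so:

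(∗) A connected set avoiding $Y$ either weighs at most $\tau$, or has $\pi_v=p_v$ at all its vertices.

We count the total price in two ways. First distribute the prices of the pieces of $D'$ according to $z'$. Counting its own price, a head in $Y$ collects $2\tau$. Any other head collects at most its load, which is $2T$. Hence

$$\pi(V)\le F'+\sum_Cy'_C\,\pi(C).\tag{6}$$

Next use $D$ and $z$. Since $D$ is complete, (∗) shows that each of its clusters $P$ has $\pi(P)\ge\min\{2\tau,p(P)\}$. This is at least $\tau$ for a single cluster and at least $2\tau$ for a double cluster.

We claim that each head $h$ of $D$ collects $\pi_h+\sum_Cx_{hC}\,\pi(C)\ge2\tau$. This is clear if $h\in Y$. Otherwise, let $\xi$ be the total of its shares in pieces that meet $Y$. These shares contribute at least $2\tau\xi$ to the price and at most $\tau\xi$ to the load. Let $W$ consist of $h$ and its adjacent pieces that avoid $Y$, and apply (∗) to $W$.

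- If prices equal weights on $W$, then $h$ collects at least $L_h\ge2\tau$.
- If $p(W)\le\tau$, then $2\tau\le L_h\le\tau+\tau\xi$. So $\xi\ge1$, and again $h$ collects at least $2\tau$.

With $S$ and $b$ referring to $D$, we obtain

$$\pi(V)\ge\tau(2|S|+b)+\sum_Cy_C\,\pi(C).\tag{7}$$

Combine (6) and (7), using $y_C\le y'_C$ and the fact that $\pi(C)\le p(C)$ for pieces of $D'$:

$$\tau\,\nu(z)\le\pi(V)+\sum_Cy_C\,(\tau-\pi(C))^+\le F'+\sum_Cy'_C\max\{\pi(C),\tau\}\le\tau\,c(z').$$

*Step 2: the bound on $\varphi$.*

The decomposition $D'$ has an admissible assignment with $\nu\le m$, and one with $c>m$. Since $\nu\le c$, the segment between them contains an assignment, which we now call $z$, with $\nu(z)\le m\le c(z)$.

Let $t\le\tau$. If $p(C)>\tau$, then $\min\{p(C),\gamma t\}\ge t\,p(C)/\tau$, because $p(C)\le\gamma\tau$. If $p(C)\le\tau$ and $y_C>0$, then $C$ contains a class of some weight $q_i^*$, and $\min\{p(C),\gamma t\}\ge t-(t-q_i^*)^+$. Distinct pieces contain distinct classes, so

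$$\varphi_z(2\gamma^2t)\ge\varphi_z(2\gamma t)\ge t\,c(z)-\sum_i(t-q_i^*)^+\ge tm-\sum_i(t-q_i^*)^+=\Phi_{\mathbf q^*}(t).$$

If $t>\tau$, then $s=2\gamma^2t\ge2\gamma T$. Domination gives $\varphi_z(s)\ge\Phi_{\mathbf q^*}(s)\ge\Phi_{\mathbf q^*}(t)$. ∎

The Rényi entropy of order $\alpha\ne1$ is $H_\alpha(\mathbf q)=\frac1{1-\alpha}\log\sum_iq_i^\alpha$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 2.** *Let $G,\mathbf p,m$ be as in Theorem 1, and let $0<\varepsilon\le1$.*

*(a) Given a rational distribution $\mathbf r$, one can either find a connected $m$-aggregation $\mathbf q\preceq_{2+\varepsilon}\mathbf r$, or correctly report that no connected $m$-aggregation is majorized by $\mathbf r$.*

*(b) For each fixed rational $\alpha>0$, one can find a connected $m$-aggregation whose entropy $H_\alpha$ is within $1+\varepsilon$ bits of the maximum.*

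*(c) One can compute a list of connected $m$-aggregations that contains, for every symmetric norm, one whose norm is at most $2+\varepsilon$ times the minimum.*

*In (a) and (b) the time is polynomial in the input length and $1/\varepsilon$. In (c) it is polynomial for each fixed $\varepsilon$.*

*Proof.* Choose $\eta=\Theta(\varepsilon)$ with $\gamma^6\le1+\varepsilon/2$, and put $\kappa=2\gamma^3$. Extend the sequence $T_j=T_0\gamma^j$ up to the first index $J$ with $T_J\ge1$.

Call $\mathbf u=(u_1,\dots,u_J)$ *feasible* if the last decomposition of some scale has a saturated $z$ with

$$\nu(z)\le m,\qquad0\le u_j\le\varphi_z(2\gamma^2T_j)\quad(1\le j\le J).$$

We can test feasibility, and optimize a linear function over the feasible vectors, by solving one linear program per scale. By Lemma 10, $\mathbf u$ is feasible whenever $0\le u_j\le\Phi_{\mathbf q^*}(T_j)$ for all $j$, for some connected $m$-aggregation $\mathbf q^*$.

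Define $U(t)=mt$ for $t\le T_0$, $U(t)=u_j$ on $(T_{j-1},T_j]$, and $U(t)=1$ for $t>T_J$. Every connected $m$-aggregation has $\Phi(t)=mt$ for $t\le T_0$. So for feasible $\mathbf u$, Lemma 9 produces $\mathbf q$ with

$$\Phi_{\mathbf q}(\kappa t)\ge U(t)\qquad\text{for all }t>0.\tag{8}$$

(a) Put $u_j=\Phi_{\mathbf r}(T_j)$. If $\mathbf r$ has more than $m$ nonzero entries, or if $\mathbf u$ is infeasible, then no connected $m$-aggregation is majorized by $\mathbf r$. Otherwise $U\ge\Phi_{\mathbf r}$, and (8) gives the claim.

(b) Theorem 1 covers $\alpha=1$. For any distribution $\mathbf a$, direct integration gives

$$\sum_ia_i^\alpha=\begin{cases}\alpha(1-\alpha)\int_0^\infty t^{\alpha-2}\,\Phi_{\mathbf a}(t)\,dt&\text{if }\alpha<1,\\[1mm] \alpha(\alpha-1)\int_0^\infty t^{\alpha-2}\,(1-\Phi_{\mathbf a}(t))\,dt&\text{if }\alpha>1.\end{cases}$$

Replacing $\Phi_{\mathbf a}$ by $U$ gives an affine function of $\mathbf u$. Maximize it over the feasible vectors if $\alpha<1$, and minimize it if $\alpha>1$.

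The choice $u_j=\Phi_{\mathbf q^*}(T_j)$ is feasible and has $U\ge\Phi_{\mathbf q^*}$. By (8) and a change of variable, $\kappa^{1-\alpha}\sum_iq_i^\alpha$ is therefore at least $\sum_i(q_i^*)^\alpha$ if $\alpha<1$, and at most that sum if $\alpha>1$. In both cases

$$H_\alpha(\mathbf q)\ge H_\alpha(\mathbf q^*)-\log\kappa,\qquad\text{where }\log\kappa\le1+\varepsilon/2.$$

The objective is a sum of nonnegative terms. Rounding its coefficients to rationals with a small enough relative error costs at most $\varepsilon/2$ more.

(c) Write $\sigma_\ell(\mathbf a)$ for the sum of the $\ell$ largest entries of $\mathbf a$. Take any connected $m$-aggregation $\mathbf q^*$, sorted in non-increasing order. For $\gamma^j\le i<\gamma^{j+1}$, let $r_i$ be $\max\{q^*_{\lceil\gamma^j\rceil},\,\eta/m\}$ rounded up to an integer power of $\gamma$. Then $r_i\ge q_i^*$. Also

$$\sigma_\ell(\mathbf r)\le\gamma\Bigl(\int_0^\ell q^*_{\lceil w/\gamma\rceil}\,dw+\frac{\eta\ell}m\Bigr)\le\gamma(\gamma+\eta)\,\sigma_\ell(\mathbf q^*)\le\gamma^3\sigma_\ell(\mathbf q^*).$$

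Such a vector $\mathbf r$ is described by a non-increasing sequence of $O(\eta^{-1}\log 2m)$ terms, chosen among $O(\eta^{-1}\log(2m/\eta))$ values. So there are only $(2m/\eta)^{O(1/\eta)}$ candidates.

For each candidate, put $u_j=(1-E_{\mathbf r}(T_j))^+$. If $\mathbf u$ is feasible, add the resulting $\mathbf q$ to the list. For the candidate derived from $\mathbf q^*$, the vector $\mathbf u$ is feasible, and (8) gives $E_{\mathbf q}(\kappa t)\le E_{\mathbf r}(t)$ for $t>T_0$. Taking $t=r_\ell>T_0$, we get for every $\ell$

$$\sigma_\ell(\mathbf q)\le\ell\kappa r_\ell+E_{\mathbf r}(r_\ell)\le\kappa\,\sigma_\ell(\mathbf r)\le(2+\varepsilon)\,\sigma_\ell(\mathbf q^*).$$

By Fan's dominance theorem [13], these inequalities imply $\|\mathbf q\|\le(2+\varepsilon)\|\mathbf q^*\|$ for every symmetric norm. ∎

## VI. Limits of approximation

We use the following theorem of Petrank [14]. There are constants $B$ and $\varepsilon_0>0$ with this property. Consider instances of 3-dimensional matching on three sets of size $s$, in which each element lies in at most $B$ triples. It is NP-hard to distinguish the instances with a perfect matching from those whose matchings all have size at most $(1-\varepsilon_0)s$.

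**Theorem 3.** *There is a constant $\delta>0$ such that, unless P = NP, no polynomial time algorithm solves (1) within $\delta$ bits, even on graphs of bounded degree.*

*Proof.* Take an instance as above with $m\le Bs$ triples. We may assume that every element lies in some triple. Build a graph with:

- a vertex of weight $1$ for each element;
- a vertex of weight $4$ for each triple, adjacent to its three elements;
- for each element of the first set that lies in $d$ triples, $d-1$ dummy vertices of weight $3$, adjacent to those triples.

Join the triple vertices by a path. The total weight is $7m$, and we normalize it to obtain $\mathbf p$.

If there is a perfect matching, the matched triples take their elements and the other triples take one dummy each. All $m$ classes weigh $7$, so the entropy is $\log m$.

Conversely, a connected class of weight $7$ consists of one triple together with either one dummy or its three elements. There are $m-s$ dummies. So in a negative instance, at least $\varepsilon_0s$ classes have an integer weight other than $7$. The aggregation is then at $\ell_1$ distance at least $\varepsilon_0/(7B)$ from the uniform distribution. By Pinsker's inequality its entropy is at most $\log m-\varepsilon_0^2/(98B^2\ln2)$. Any positive $\delta$ below this gap proves the theorem. ∎

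Finally, the output in Theorems 1 and 2 has to depend on the criterion.

**Proposition 1.** *For every $c$ there are a tree, a distribution and an integer $m$ such that every connected $m$-aggregation either has entropy more than $c$ bits below the maximum, or has a largest probability more than $c$ times the minimum possible.*

*Proof.* Fix an integer $K\ge\max\{5,3c\}$ and a large multiple $M$ of $K^2$. Take a path of $K^2+1$ vertices of negligible probability. Attach to its first vertex $M$ equiprobable leaves of total probability $1/K$. Distribute evenly over its other vertices $M$ equiprobable leaves carrying the remaining probability. Let $m=M+K^2+1$.

Cutting all path edges and isolating the leaves of the first kind gives a largest probability of at most $1/K^2$. Isolating the leaves of the second kind instead gives entropy at least $\frac34\log M$.

Now consider any connected partition with $m$ classes. Each leaf is either a singleton or lies in the class of its neighbour. If fewer than $M/2$ leaves of the first kind are singletons, some class has probability at least $1/(2K)>c/K^2$.

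Otherwise, at most $M/2+K^2+1$ leaves of the second kind are singletons. The singleton leaves then have total probability at most $\frac35+o(1)$ as $M\to\infty$. All other vertices lie in at most $K^2+1$ classes. So the entropy is at most $(\frac35+o(1))\log M$, which is more than $c$ bits below the maximum for large $M$. ∎
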